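# The Faces of a Spectrahedron from One Matrix Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramana and Goldman described the minimal face of a spectrahedron at a given point, and the affine hull of that face, in terms of the null space of the defining matrix map. We prove their theorem in full from a single matrix identity, which shows that if $A$ is positive semidefinite, then so is $A+ACA$ for every small symmetric $C$. The proof uses no eigenvalues, square roots, reduction to block form or compactness. Combined with standard convex duality, the same identity also gives their formula for the polar of a spectrahedron containing the origin.

**Key words:** Spectrahedra, minimal faces, polars.

## 1. Introduction and Motivation

Write $\mathcal S_n$ for the real symmetric matrices of order $n$. For $A\in\mathcal S_n$, the notation $A\succeq0$ means that $v^TAv\ge0$ for all $v\in\mathbb R^n$.

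DEFINITION 1. Given $Q_0,\dots,Q_m\in\mathcal S_n$, the *spectrahedron* they define is
$$G=\{x\in\mathbb R^m\mid Q(x)\succeq0\},\qquad Q(x)=Q_0+\sum_{i=1}^m x_iQ_i .$$

The main theorem of Ramana and Goldman [6, Theorem 1] says that the null space of $Q(x)$ determines the minimal face at $x$, much as the active constraints do for a polyhedron. Our aim is to simplify its proof.

### 1.1. BACKGROUND

The faces of the semidefinite cone itself are described by Barker and Carlson [1]. The proofs for spectrahedra that we know rest on two facts about a matrix $A\succeq0$, or on close variants of them.

- **(K)** If $v^TAv=0$, then $Av=0$.
- **(P)** If $B\in\mathcal S_n$ and $\mathrm{Null}(B)\supset\mathrm{Null}(A)$, then $A+tB\succeq0$ for small $|t|$.

Ramana and Goldman quote (K). They obtain (P) by splitting off the null space and comparing the least positive eigenvalue of $A$ with the spectral radius of $B$. In the related approach of Li and Tam [4], one factors $A=PP^T$ and writes the perturbations as $PRP^T$; see [3, Theorem 2.1]. Scheiderer's coordinate-free account [9, Section 2] quotes (P) and a consequence of (K) as well known. One can also combine [1] with a rule for the faces of an intersection [10, Proposition 5.8], in which case the two facts enter through the faces of the cone.

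These arguments are already short once (K) and (P) are granted. The substance lies in (P), which is usually proved by bringing $A$ to a nonsingular block, then diagonalizing or factoring that block, or bounding it below by compactness.

We remove this step, along with the separate proof of (K). Both facts are instances of Lemma 1 below, whose proof consists of expanding two products. The lemma treats singular and nonsingular matrices alike.

The identity in Lemma 1 adds a free matrix parameter to the classical identity
$$A-A^2=(I-A)A(I-A)+A(I-A)A$$
from the theory of positive operators [7, §104]. Formula (2) below is a standard use of a generalized inverse [5], and plays the part of the representation $PRP^T$. Our contribution is the observation that together they prove the whole face theorem.

### 1.2. NOTATION

We put $N(x)=\mathrm{Null}(Q(x))$, $U\cdot V=\sum_{i,j}U_{ij}V_{ij}$ and $\|M\|=\sum_{i,j}|M_{ij}|$. Affine hull, relative interior and closure are denoted by Aff, ri and Cl.

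A convex set $F\subset G$ is a *face* if it contains both ends of each segment in $G$ that has an inner point in $F$. The *minimal face* $F_G(\bar x)$ is the face with $\bar x$ in its relative interior. There is at most one such face. Indeed, if $\bar x\in\mathrm{ri}(F)$, then each segment from a point of $F$ to $\bar x$ extends past $\bar x$ within $F$, so every face containing $\bar x$ contains $F$. Existence will follow from the proof of Theorem 1.

### 1.3. PRELIMINARIES

The face theorem needs only the following observations.

1. If $A,B\succeq0$, then $A+B\succeq0$, and $R^TAR\succeq0$ for any matrix $R$ with $n$ rows. This is immediate from the definition.
2. If $M\in\mathcal S_n$ and $\|M\|\le c$, then $cI+M\succeq0$, because $|v_iv_j|\le v^Tv$ for all $i,j$.
3. Every square matrix $A$ has a $Y$ with $AYA=A$. Take any linear map that sends each vector in a basis of the range of $A$ to a preimage under $A$.

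### 1.4. BRIEF SUMMARY OF THE MAIN RESULTS

Section 2 proves the face theorem for an arbitrary spectrahedron and an arbitrary point of it. No interior point or strict feasibility is assumed. Section 3 derives the other theorem of [6], on polars, under its original hypothesis $0\in G$.

## 2. Faces of Spectrahedra

### 2.1. A CHARACTERIZATION OF FACES

LEMMA 1. *If $A\succeq0$, then $A+ACA\succeq0$ for all $C\in\mathcal S_n$ sufficiently close to $0$.*

*Proof.* Take $\varepsilon>0$ with $\varepsilon\|A\|\le1$, and let $\|C\|\le\varepsilon$. Then
$$A+ACA=(I-\varepsilon A)\,A\,(I-\varepsilon A)+A\,(2\varepsilon I+C-\varepsilon^2A)\,A. \tag{1}$$
Both middle factors are positive semidefinite, the second because $\|C-\varepsilon^2A\|\le2\varepsilon$. □

THEOREM 1 (Ramana and Goldman). *For $\bar x\in G$, consider the affine subspaces*
$$S_1=\{z\mid N(z)\supset N(\bar x)\},\qquad S_2=\{z\mid v^TQ(z)v=0\ \ \forall v\in N(\bar x)\}.$$
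*Then*

1. $F_G(\bar x)=S_1\cap G=S_2\cap G$;
2. $\mathrm{Aff}(F_G(\bar x))=S_1$.

*Proof.* The set $F=S_2\cap G$ contains $\bar x$. It is a face, since it is the common zero set in $G$ of affine functions that are nonnegative on $G$.

Let $z\in F$ and $v\in N(\bar x)$. Lemma 1, applied to $M=Q(z)$ with $C=-\delta I$ for a small $\delta>0$, gives
$$0\le v^T(M-\delta M^2)v=-\delta\,(Mv)^T(Mv),$$
so $Mv=0$. Since $S_1\subset S_2$, we get $F=S_1\cap G$.

Now put $A=Q(\bar x)$ and choose $Y$ with $AYA=A$. The columns of $I-YA$ lie in $N(\bar x)$. Hence any $B\in\mathcal S_n$ that annihilates $N(\bar x)$ satisfies $B=BYA$ and, by transposition, $B=AY^TB$. Thus
$$B=A\,(Y^TBY)\,A. \tag{2}$$
For $z\in S_1$ we may take $B=Q(z)-A$, which gives
$$Q(z)=A+A\,C(z)\,A,\qquad C(z)=Y^T(Q(z)-A)Y.$$
The map $C(z)$ is affine and vanishes at $\bar x$. By Lemma 1, $F$ therefore contains a neighborhood of $\bar x$ in $S_1$. It follows that $\mathrm{Aff}(F)=S_1$ and $\bar x\in\mathrm{ri}(F)$, so $F=F_G(\bar x)$. □

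The consequences drawn in [6] follow as they do there.

COROLLARY 1. *Let $\bar x\in G$ and $F=F_G(\bar x)$. Then*

1. $\mathrm{ri}(F)=\{z\in G\mid N(z)=N(\bar x)\}$;
2. *$F$ is exposed, that is, it is $G$ itself or the intersection of $G$ with a supporting hyperplane;*
3. *$\bar x$ is an extreme point of $G$ if and only if $S_1=\{\bar x\}$.*

*Proof.* A point $z\in G$ lies in $\mathrm{ri}(F)$ exactly when $F_G(z)=F$. By Theorem 1, this holds exactly when each of $N(z)$ and $N(\bar x)$ contains the other.

For the second assertion, let $v_1,\dots,v_k$ be a basis of $N(\bar x)$ and put $\ell(z)=\sum_i v_i^TQ(z)v_i$. This affine function is nonnegative on $G$ and zero on $F$. If $z\in G$ and $\ell(z)=0$, then every term vanishes, so $Q(z)v_i=0$ for all $i$, as in the proof of the theorem. Hence $F=\{z\in G\mid \ell(z)=0\}$. Either $\ell\equiv0$ and $F=G$, or $\ell=0$ is a supporting hyperplane.

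The third assertion follows from $\mathrm{Aff}(F)=S_1$. □

### 2.2. COMPUTATIONAL ASPECTS

The proof is explicit. Gaussian elimination produces $Y$, and $S_1$ is the solution set of the linear system $Q(z)(I-YA)=0$. A point $z\in S_1$ lies in the face as soon as $\|C(z)\|\le1/(1+\|A\|)$, and (1) certifies this. Only field operations and comparisons occur, so Lemma 1 and Theorem 1 hold with the same proofs over any ordered field, with neighborhoods taken in the order topology.

## 3. Polars of Spectrahedra

For $U\in\mathcal S_n$ let $L(U)=(U\cdot Q_1,\dots,U\cdot Q_m)$, so that $U\cdot Q(x)=U\cdot Q_0+L(U)^Tx$. The polar of $G$ and the *algebraic polar* of [6] are
$$G^\circ=\{y\mid y^Tx\le1\ \ \forall x\in G\},\qquad G^*=\{-L(U)\mid U\succeq0,\ U\cdot Q_0\le1\}.$$

In this section we use the inequality $U\cdot V\ge0$ for $U,V\succeq0$, and three standard facts about a nonempty convex set $K$ in a Euclidean space [8, §§6, 11, 14]:

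- $\mathrm{ri}(K)$ is nonempty.
- If $0\notin K$, then some nonzero linear function is nonnegative on $K$.
- If $0\in K$, then $K^{\circ\circ}=\mathrm{Cl}(K)$.

The argument below is the usual separation proof of strong duality, in the spirit of facial reduction [2], and we claim no novelty for that method. Lemma 1 supplies the interior point that it requires. The last paragraph of the proof follows the bipolar argument of [6, Lemma 4].

THEOREM 2 (Ramana and Goldman). *If $Q_0\succeq0$, then*
$$G^\circ=\mathrm{Cl}(G^*)=G^*+\mathrm{Aff}(G)^\perp .$$

*Proof.* Since $0\in G$, the set $H=\mathrm{Aff}(G)$ is a linear subspace. For $-L(U)\in G^*$, $h\in H^\perp$ and $x\in G$,
$$(-L(U)+h)^Tx=U\cdot Q_0-U\cdot Q(x)\le1.$$
Thus $G^*+H^\perp\subset G^\circ$.

Conversely, let $y\in G^\circ$. Choose $\bar x\in\mathrm{ri}(G)$, so that $H=S_1$ by Theorem 1, and take $A$ and $Y$ as in the proof of that theorem. The convex set
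$$K=\{(C,r)\in\mathcal S_n\times\mathbb R\mid Q(x)+ACA\succeq0\text{ and }r>1-y^Tx\text{ for some }x\in H\}$$
does not contain $(0,0)$. Put $r_0=2-y^T\bar x>0$. Lemma 1, with $x=\bar x$, shows that $(0,r_0)$ is an interior point of $K$.

Take a nonzero linear function $V\cdot C+\alpha r$, with $V\in\mathcal S_n$, that is nonnegative on $K$. It is positive at interior points, so we may scale it to have $\alpha=1$. Since $(tuu^T,r_0)\in K$ for all $u\in\mathbb R^n$ and $t\ge0$, we have $V\succeq0$.

For $x\in H$, formula (2) shows that $C=-Y^TQ(x)Y$ satisfies $Q(x)+ACA=0$. Hence $(C,r)\in K$ for every $r>1-y^Tx$. With $U=YVY^T\succeq0$, this gives $U\cdot Q(x)\le1-y^Tx$, that is,
$$(y+L(U))^Tx\le1-U\cdot Q_0\qquad\forall x\in H.$$
Taking $x=0$ gives $U\cdot Q_0\le1$. A linear function bounded above on $H$ vanishes there, so $y+L(U)\in H^\perp$. Therefore $y\in G^*+H^\perp$.

Finally, $\mathrm{Cl}(G^*)\subset G^\circ$ because $G^\circ$ is closed. Let $w\in(G^*)^\circ$ and $u\in\mathbb R^n$. For every $s>u^TQ_0u$ we have $-L(uu^T/s)\in G^*$, so $s+w^TL(uu^T)\ge0$. Letting $s$ decrease to $u^TQ_0u$ gives $u^TQ(w)u\ge0$. Thus $(G^*)^\circ\subset G$. As $G^*$ is convex and contains $0$, we conclude that $G^\circ\subset(G^*)^{\circ\circ}=\mathrm{Cl}(G^*)$. □
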